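\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{Fitting tails under light, rough and heavy truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Peaks over a high threshold are often observed only below an unknown bound.
\citet{BFR} fitted a truncated generalised Pareto distribution to the $k$
largest excesses by pseudo maximum likelihood. They derived the limit law for
shape parameters $\xi>-1/2$ when the expected number $nD_T$ of values lost to
truncation is proportional to $k$. We prove existence and asymptotic normality
of the estimator for every $\xi\ne-1$ and throughout the range
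$0\le nD_T=o(k^{5/4})$, with explicit bias and covariance. The usual
second-order condition suffices unless $nD_T/k\to\infty$, where we use its von
Mises form. The shape estimator attains the local asymptotic minimax bound, and
one confidence interval is valid in the whole range. Neither the exponent $5/4$
nor the exclusion of $\xi=-1$ can be improved.
\end{abstract}

\section{Introduction}

If a random variable $Y$ lies in a max-domain of attraction with extreme value
index $\xi$, its excesses over a high threshold approximately follow the
generalised Pareto distribution (GPD)
\[
G_{\xi,\sigma}(x)=1-(1+\xi x/\sigma)^{-1/\xi},\qquad x\ge0,\quad 1+\xi x/\sigma>0.
\]
The peaks over threshold (POT) method fits this law to the $k$ largest excesses
in a sample of size $n$. The classical maximum likelihood estimator is
asymptotically normal for $\xi>-1/2$ \citep{DFH,Z09} and for $-1<\xi\le-1/2$,
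but it is not consistent for $\xi<-1$ \citep{Z10}. When the endpoint is known to
be finite, that failure can be avoided by treating the most extreme observation
separately \citep{Smith} or by penalising the likelihood \citep{WPQX}.

Earthquake magnitudes, river flows and diamond sizes are examples in which $Y$
is seen only below a truncation point $T$. Let $D_T$ be the odds of the removed
probability mass, so that on average $nD_T$ values are lost while $n$ are
collected. For Pareto tails, \citet{AMP} introduced a conditional likelihood
estimator. Its asymptotics for Pareto-type tails were obtained by
\citet{BFGM} and \citet{BFG}. The first of these papers distinguishes the three
regimes in which $k/(nD_T)$ tends to zero, to a positive constant or to
infinity. These results need $\xi>0$ and tie the scale to the threshold.

\citet{BFR} proposed a pseudo likelihood in which shape and scale are both
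free. Their Theorem~1 gives the limit law of the estimator for $\xi>-1/2$ and
$k/(nD_T)\to\beta\in(0,\infty)$. Its proof expands the likelihood equations
around the true parameter, and so presupposes a consistent solution. The result
for $\beta=\infty$ is indicated in a remark, and $\beta=0$ is not treated. In an
application $\beta$ is unknown, and a plot of the estimates against $k$ can pass
through all three regimes.

The aim of this paper is to find the whole range in which that estimator works.
Theorem~\ref{th:main} proves existence and asymptotic normality of the global
maximiser, over sets that exhaust the parameter space, for all $\xi\ne-1$ and
$nD_T=o(k^{5/4})$. This includes untruncated data with $\xi<-1$.
Theorem~\ref{th:opt} shows that the shape estimator is efficient in this range,
and that shape and scale cannot be separated beyond it. Theorem~\ref{th:edge}
describes how the estimator fails when $nD_T$ is of order $k^{5/4}$ and when
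$\xi=-1$.

\section{Model}

Let $U(t)=\inf\{y:\mathbb P(Y\le y)\ge1-1/t\}$ and $Q(w)=U(e^w)$. We observe $n$
independent copies of
\[
X=_d Y\mid Y<T,
\]
where $T=T_n\le\infty$ and $p=\mathbb P(Y\ge T)\to0$. The value $p=0$ is
allowed. Let $k=k_n\to\infty$ with $k/n\to0$, and put
\[
D_T=\frac p{1-p},\qquad \beta_n=\frac k{nD_T}\in(0,\infty],\qquad
t_n=\frac1{p+(1-p)k/n}.
\]
Suppose that $\beta_n\to\beta$, and write $L=\log(1+\beta)$ and $\pi=1-e^{-L}$.
There are three cases:
\begin{itemize}
\item \emph{light or no truncation}, $\beta=\infty$;
\item \emph{rough truncation}, $0<\beta<\infty$;
\item \emph{heavy truncation}, $\beta=0$.
\end{itemize}

Set $h_\gamma(w)=\int_0^we^{\gamma z}dz$. For $\beta>0$ we use the same
second-order condition as \citet{BFR}.
\begin{itemize}
\item[$(\mathcal S)$] There are $\rho\le0$, a function $a>0$ and a function
$A\to0$ of constant sign such that, for all $w\in\mathbb R$,
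\[
\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(te^w)-U(t)}{a(t)}-h_\xi(w)\right)
=\Psi(w):=\int_0^we^{\xi z}h_\rho(z)\,dz .
\]
An exact GPD tail is included, with $A\equiv0$.
\end{itemize}
Under heavy truncation the top observations fill an interval of length
$o(a(t_n))$. Condition $(\mathcal S)$ permits atoms and does not control the
distribution on such intervals. For $\beta=0$ we therefore use a von Mises form.
\begin{itemize}
\item[$(\mathcal V)$] For large arguments $Q$ is three times continuously
differentiable, $Q'>0$, and $\eta=Q''/Q'-\xi$ satisfies $\eta\to0$ and
$\eta'=(\rho+o(1))\eta$ for some $\rho\le0$.
\end{itemize}
Under $(\mathcal V)$ we have
$Q'(u+w)/Q'(u)=e^{\xi w}\{1+\eta(u)(h_\rho(w)+o(1))\}$ locally uniformly in $w$.
Hence $(\mathcal S)$ holds with $a(t)=Q'(\log t)$ and $A(t)=\eta(\log t)$, and
these are the functions we then use.

\section{Inference}

\subsection{Estimators}

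Let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered sample,
$E_{j,k}=X_{n-j+1,n}-X_{n-k,n}$, and $g_{\gamma,\sigma}=G_{\gamma,\sigma}'$. The
pseudo log-likelihood of \citet{BFR} is
\begin{equation}\label{eq:lik}
\sum_{j=2}^k\log\frac{g_{\gamma,\sigma}(E_{j,k})}{G_{\gamma,\sigma}(E_{1,k})}.
\end{equation}
We let $(\hat\xi_k,\hat\sigma_k)$ be any measurable global maximiser of
\eqref{eq:lik} over
\begin{equation}\label{eq:set}
\gamma\in\mathbb R,\qquad\sigma>0,\qquad
|\log(1+\gamma E_{1,k}/\sigma)|\le\log^2k,
\end{equation}
and say that the estimator \emph{exists} if the maximum is attained. The last
constraint plays the part of the numerical tolerance in their implementation.
Some such constraint is needed, because $(\mathcal S)$ permits ties and
\eqref{eq:lik} is unbounded when $E_{2,k}=E_{1,k}$.

Let $\mathcal E_l$ be the standard exponential law conditioned on $[0,l]$, with
variance $\Var_l$ and covariance $\Cov_l$. Put
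$H_\gamma(w)=\int_0^wh_{-\gamma}(z)\,dz$. We estimate the variance of
$\hat\xi_k$ by $v(\hat\xi_k,\hat L_k)/k$, where
\[
\frac1{v(\gamma,l)}=\min_{z\in\mathbb R}\Var_l(H_\gamma-zH_\gamma'),\qquad
\hat L_k=-\log\{1-G_{\hat\xi_k,\hat\sigma_k}(E_{1,k})\}.
\]
Since $H_\gamma'=w-\gamma H_\gamma$, for $\gamma\ne0$ we have
\begin{equation}\label{eq:v}
v(\gamma,l)=\gamma^2\left(\Var_l(w)
-\frac{\Cov_l(w,e^{-\gamma w})^2}{\Var_l(e^{-\gamma w})}\right)^{-1}.
\end{equation}

\subsection{Asymptotic results}

All proofs are in the Appendix. Write $H=H_\xi$, $\delta(w)=e^{-\xi w}\Psi(w)$,
and
\[
S=\begin{pmatrix}H-H'\\(1+\xi)H'\end{pmatrix},\qquad
r_n=\begin{cases}\sqrt k,&\beta>0,\\ \sqrt k\,\beta_n^2,&\beta=0.\end{cases}
\]
Then $r_n\to\infty$ if and only if $nD_T=o(k^{5/4})$.

\begin{theorem}\label{th:main}
Let $\xi\ne-1$, $\beta_n\to\beta\in[0,\infty]$ and $nD_T=o(k^{5/4})$. Assume
$(\mathcal S)$ if $\beta>0$ and $(\mathcal V)$ if $\beta=0$, and let
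$r_nA(t_n)\to\lambda\in\mathbb R$. Then the estimator exists with probability
tending to one, and
\[
r_n\begin{pmatrix}\hat\xi_k-\xi\\ \hat\sigma_k/a(t_n)-1\end{pmatrix}
\to_d N_2\left(\lambda b,\ \Sigma+\begin{pmatrix}0&0\\0&\xi^2\pi^2\end{pmatrix}\right),
\]
with $\Sigma$ and $b$ as follows.
\begin{enumerate}
\item[(a)] If $0<\beta<\infty$, or if $\beta=\infty$ and $\xi>-1/2$,
\[
\Sigma=(\Cov_LS)^{-1},\qquad b=\Sigma\,\Cov_L(S,\delta-\delta').
\]
\item[(b)] If $\beta=\infty$ and $\xi\le-1/2$,
\[
\Sigma=\begin{pmatrix}\xi^2&\xi\\ \xi&1\end{pmatrix},\qquad
b=\frac1{(1-\rho)(\xi+\rho)}\begin{pmatrix}\xi\\ \rho\end{pmatrix}.
\]
\item[(c)] If $\beta=0$,
\[
\Sigma=720\begin{pmatrix}1&(1+\xi)^{-1}\\(1+\xi)^{-1}&(1+\xi)^{-2}\end{pmatrix},
\qquad b=\begin{pmatrix}1-\rho\\-\rho/(1+\xi)\end{pmatrix}.
\]
\end{enumerate}
In cases (a) and (c) the estimator solves the likelihood equations with
probability tending to one.
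\end{theorem}

Theorem~1 of \citet{BFR} concerns the part of (a) with $\beta<\infty$ and
$\xi>-1/2$. It is stated for $\hat\tau_k=\hat\xi_k/\hat\sigma_k$, which is
covered through
\[
\hat\tau_ka(t_n)-\xi=(\hat\xi_k-\xi)-\xi(\hat\sigma_k/a(t_n)-1)+o_p(k^{-1/2}).
\]
For $\beta=\infty$, part (a) gives the classical variance
$\Sigma_{11}=(1+\xi)^2$, however slowly $\beta_n$ grows. The rate in (c) has a
simple origin. The rescaled excesses $E_{j,k}/E_{1,k}$ are nearly uniform, and
their log-density has slope of order $\beta_n$ and curvature of order
$\beta_n^2$. Only the curvature separates the shape from the scale.

The regime need not be known in order to form a confidence interval.

\begin{corollary}\label{cor}
Let $\xi\ne-1$, $nD_T=o(k^{5/4})$ and $\sqrt k\min(1,\beta_n^2)A(t_n)\to0$.
Assume $(\mathcal V)$, or assume $(\mathcal S)$ and $\liminf\beta_n>0$. Whether
or not $\beta_n$ converges,
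\[
\sqrt{k/v(\hat\xi_k,\hat L_k)}\,(\hat\xi_k-\xi)\to_dN(0,1).
\]
\end{corollary}

For the lower bounds we take an exact GPD tail and a known truncation point.
Fix $\xi\ne-1$ and a law on $(-\infty,0]$. Put $k_+=k+k^{2/3}$ and
$T_n=h_\xi(\log(1+\beta_n))$. Under $\mathbb P_n^{\gamma,\sigma}$, each of $n$
independent observations is drawn from $G_{\gamma,\sigma}$ truncated at $T_n$
with probability $k_+/n$, and from the fixed law otherwise. The top $k+1$
observations are then positive with probability tending to one. Under
$\mathbb P_n^{\xi,1}$ we have $k_+/(nD_T)=\beta_n$.

\begin{theorem}\label{th:opt}
\begin{enumerate}
\item[(a)] Let $\beta_n\to\beta\in[0,\infty]$ and $r_n\to\infty$. There are
scales $\sigma_n(\vartheta)$, with $\sigma_n(0)=1$, for which the following
holds. Put $\gamma_n(\vartheta)=\xi+\vartheta/r_n$. For all estimators
$\tilde\xi_n$ and all $z>0$,
\[
\sup_I\liminf_{n\to\infty}\max_{\vartheta\in I}
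\mathbb P_n^{\gamma_n(\vartheta),\sigma_n(\vartheta)}
\bigl(r_n|\tilde\xi_n-\gamma_n(\vartheta)|>z\bigr)
\ge\mathbb P\bigl(|N(0,\Sigma_{11})|>z\bigr),
\]
where $I$ runs over the finite subsets of $\mathbb R$. Equality holds for
$\hat\xi_k$.
\item[(b)] Let $\sqrt k\beta_n^2=O(1)$, $\xi'\ne\xi$ and
$\sigma'=(1+\xi')/(1+\xi)>0$. Then $\mathbb P_n^{\xi,1}$ and
$\mathbb P_n^{\xi',\sigma'}$ are mutually contiguous. No estimator of the shape
is consistent under both.
\end{enumerate}
\end{theorem}

Here the scale is unknown, as is usual in the POT method. The Pareto-type
estimator of \citet{BFGM} works up to $nD_T=o(k^{3/2})$ because it uses the
extra relation $\sigma\approx\xi X_{n-k,n}$, which holds only for $\xi>0$.

The last result shows that Theorem~\ref{th:main} fails at both of its
boundaries, even for exact GPD tails.

\begin{theorem}\label{th:edge}
\begin{enumerate}
\item[(a)] Assume $(\mathcal V)$, $\xi\ne-1$ and
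$\sqrt k\beta_n^2\to r\in(0,\infty)$. Let $Z$ be normal with mean $1$ and
variance $720/(r^2(1+\xi)^2)$. The probability that the estimator exists tends
to $\mathbb P(Z>0)$. Given existence, $(1+\xi)/(1+\hat\xi_k)$ converges in law
to $Z$ given $Z>0$.
\item[(b)] If $Y$ is uniform, so that $\xi=-1$, then for every sequence $T_n$
\[
\limsup_{n\to\infty}\mathbb P(\text{the estimator exists})<1.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

For $\xi\ne-1$, the truncated POT likelihood can be used without deciding
beforehand on the sign of $\xi$ or on the presence of truncation. Apart from the
usual control of the bias, $k$ has to be large compared with $(nD_T)^{4/5}$.
\citet{BFR} observed large variances for small $k$. Theorem~\ref{th:main}(c)
gives their size, $720(nD_T)^4/k^5$, and Theorem~\ref{th:opt} shows that no other
way of fitting the same model avoids them. Our results are asymptotic and
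concern deterministic sequences $k$. A data-driven choice of $k$ is not
addressed.

\appendix
\section*{Appendix: proofs of Theorems}

Put $m=k-1$, $s=\log^2k$ and $A=A(t_n)$. The letter $C$ denotes varying positive
constants, $\asymp$ means equality up to such constants, and $Pg=\int g\,dP$.
We quote three results.
\begin{itemize}
\item[(F1)] \citep[Theorems 2.3.3 and 2.3.6]{dHF}. Under $(\mathcal S)$, the
function $|A(\cdot)|$ is regularly varying with index $\rho$. Both $(\mathcal S)$
and $a(te^w)/a(t)=e^{\xi w}\{1+A(t)(h_\rho(w)+o(1))\}$ hold locally uniformly.
If $\xi\ge0$, the expression under the limit in $(\mathcal S)$ is
$O(e^{(\xi+1/4)w})$, uniformly in $w\ge0$ and large $t$. If $\xi<0$, then
$U(\infty)<\infty$ and $(\mathcal S)$ holds uniformly on $[0,\infty]$.
\item[(F2)] \citep[Theorems 2.6.7 and 2.14.1]{VW}. Let $P_m$ be the empirical
measure of $m$ independent observations from $P$. A pointwise totally ordered
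class of functions is a VC-subgraph class. If it has envelope $G$, then
$\mathbb E\sup_g|(P_m-P)g|\le C(PG^2/m)^{1/2}$ with $C$ universal.
\item[(F3)] \citep[Theorem 3.11.5]{VW}. Suppose that the log-likelihood ratio of
$\vartheta$ against $0$ is $\vartheta\Delta_n-\vartheta^2/(2V)+o_p(1)$, with
$\Delta_n\to_dN(0,1/V)$ under $\vartheta=0$. Then the lower bound in
Theorem~\ref{th:opt}(a) holds with $V$ in place of $\Sigma_{11}$.
\end{itemize}

\subsection*{Conditioning on the threshold and the maximum}

With uniform order statistics $V_{j,n}$ we may take
$X_{n-j+1,n}=Q(-\log\{p+(1-p)V_{j,n}\})$. Denote the arguments of $Q$ for
$j=k+1$ and $j=1$ by $u$ and $u+M$. Put $N_n=\sqrt k(nV_{k+1,n}/k-1)$,
$B_n=nV_{1,n}$ and $\pi_n=k/(k+nD_T)\to\pi$. Then
\[
t_ne^{-u}=1+\pi_nN_n/\sqrt k,\qquad t_ne^{-u-M}=1-\pi_n+\pi_nB_n/k.
\]
Given $(N_n,B_n)$, the excesses $E_{2,k},\dots,E_{k,k}$ are the ordered values of
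$m$ independent copies of $Q(u+W)-Q(u)$, where $W\sim\mathcal E_M$.

The pair $(N_n,B_n)$ is tight in $\mathbb R\times(0,\infty)$, and
$N_n\to_dN(0,1)$. Suppose that a statistic has the same conditional limit law
along all sequences of values of $(N_n,B_n)$ that stay in a compact set. Then it
has this limit unconditionally and is asymptotically independent of $N_n$. From
now on we fix such a sequence and argue conditionally. We have
\[
M\to L,\quad M\le\log k+C,\quad M\sim\beta_n\ \text{ if }\beta=0,\quad
A(e^u)=(1+o(1))A.
\]
By (F1), $r_n(a(e^u)/a(t_n)-1)=-\xi\pi N_n+o(1)$. It therefore suffices to prove
Theorem~\ref{th:main} with $a(e^u)$ in place of $a(t_n)$ and with limit
$N_2(\lambda b,\Sigma)$.

Put $\theta=0$ if $\xi\ge0$ and $\theta=1/(\xi+\rho)$ if $\xi<0$. Let
$\delta_*=\delta+\theta H'$. For $\xi<0$, integration gives
$\delta=\theta(h_\rho-h_{-\xi})$, so that $\delta_*=\theta h_\rho$.

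\begin{proposition}\label{p:app}
Let $\xi\ne-1$ and $r_nA\to\lambda$.
\begin{enumerate}
\item[(i)] Assume $\beta>0$ and $(\mathcal S)$. There is a scale
$\sigma_*=a(e^u)(1-\theta A+o(A))$ with the following properties. Write each
excess as $\sigma_*h_\xi(w)$, and $E_{1,k}=\sigma_*h_\xi(M_*)$. Let $P$ be the
common law of the other $m$ values of $w$, let $P_m$ be their empirical law, and
let $P_0=\mathcal E_{M_*}$. Denote the distribution functions by $F,F_m,F_0$.
Then $M_*=M+o(1)$ and
\begin{equation}\label{eq:FF}
|F(w)-F_0(w)|\le Ck^{-1/2}e^{-3w/4},\qquad0\le w\le M_*.
\end{equation}
Let $g$ be continuously differentiable, possibly vector valued. If $L=\infty$,
assume $g'(w)=O(e^{zw})$ for some $z<1/2$. Then
$\int|F_m-F_0|\,|g'|\,dw=O_p(k^{-1/2})$ and
\begin{equation}\label{eq:clt}
\sqrt k(P_m-P_0)g\to_dN\bigl(\lambda\Cov_L(g,\delta_*-\delta_*'),\Cov_Lg\bigr).
\end{equation}
\item[(ii)] Assume $\beta=0$ and $(\mathcal V)$. There are
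\[
\xi_*=\xi+(1-\rho)A+o(A),\qquad
\sigma_*=a(e^u)\Bigl(1-\frac{\rho A}{1+\xi}+o(A)\Bigr)
\]
such that $E_{1,k}/\sigma_*\sim\beta_n$, and the law of the other excesses is
within total variation distance $o(1)$ of that of an ordered sample from
$G_{\xi_*,\sigma_*}$ truncated at $E_{1,k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\sigma_*=a(e^u)$ if $\xi\ge0$ and $\sigma_*=-\xi(Q(\infty)-Q(u))$ if
$\xi<0$. In the second case the expansion of $\sigma_*$ follows from (F1) and
$\Psi(\infty)=\theta/\xi$. Define the non-decreasing function $\omega$ by
$Q(u+w)-Q(u)=\sigma_*h_\xi(\omega(w))$. By (F1),
$\omega(w)=w+A\delta_*(w)+o(A)$ locally uniformly. Moreover
\begin{equation}\label{eq:om}
|\omega(w)-w|\le C|A|e^{w/4},\qquad0\le w\le M.
\end{equation}
For $\xi\ge0$ this follows from (F1) and $|A|e^{M/4}\to0$. For $\xi<0$,
$\omega(w)$ is the increment of $\xi^{-1}\log(Q(\infty)-Q)$ over $[u,u+w]$. By
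the local expansion, the increment over $[z,z+z']$ with $z'\le1$ is
$z'+O(|A(e^z)|)$. Summing these increments and using Potter's bound for $|A|$
gives \eqref{eq:om}. In particular $M_*=\omega(M)=M+o(1)$.

Let $\omega^-(w)=\sup\{z\le M:\omega(z)\le w\}$. Then
$|\omega^-(w)-w|\le C|A|e^{w/4}$ on $[0,M_*]$, and
$\omega^-(w)=w-A\delta_*(w)+o(A)$ for fixed $w<L$. Since
\[
F(w)=\frac{1-e^{-\omega^-(w)}}{1-e^{-M}},\qquad
F_0(w)=\frac{1-e^{-w}}{1-e^{-M_*}},
\]
we obtain \eqref{eq:FF}. We also obtain $\sqrt k(F_0-F)\to\lambda\Delta$ on
$[0,L)$, where
\[
\Delta(w)=\pi^{-1}e^{-w}\delta_*(w)-\pi^{-2}(1-e^{-w})e^{-L}\delta_*(L)
\]
and the last term is zero if $L=\infty$. Now $\Delta(0)=\Delta(L)=0$ and
$-\Delta'=\pi^{-1}e^{-w}(\delta_*-\delta_*'+\text{const})$. Integration by parts
and dominated convergence give
\[
\sqrt k(P-P_0)g\to\lambda\int_0^L\Delta g'\,dw
=\lambda\Cov_L(g,\delta_*-\delta_*').
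\]
Finally, $P$ converges weakly to $\mathcal E_L$ and $1-F(w)\le Ce^{-w}$. Thus $g$
has a bounded moment of some order above two, and Lyapunov's theorem yields
\eqref{eq:clt}. Also $\mathbb E|F_m(w)-F_0(w)|\le Ck^{-1/2}e^{-w/2}$, which gives
the integral bound.

(ii) Let $f_Y$ be the density of $Y$ in the tail, and put $\chi=-f_Y/f_Y'$. From
$f_Y(Q(w))=e^{-w}/Q'(w)$ we get $\chi\circ Q=Q'/(1+\xi+\eta)$. Hence, uniformly
on $[u,u+M]$,
\[
\chi'\circ Q=\frac{\xi+\eta}{1+\xi+\eta}-\frac{\eta'}{(1+\xi+\eta)^2}
=\frac\xi{1+\xi}+\frac{(1-\rho)A}{(1+\xi)^2}+o(A).
\]
For $G_{\xi_*,\sigma_*}$ the corresponding function is
$\chi_*(x)=(\sigma_*+\xi_*x)/(1+\xi_*)$. Choose $(\xi_*,\sigma_*)$ so that
$\chi_*$ is the tangent at $0$ of $x\mapsto\chi(Q(u)+x)$. This gives the two
expansions.

We have $E_{1,k}\sim\sigma_*M$. On $[0,E_{1,k}]$ the function and its tangent
have modulus $\asymp\sigma_*$ and differ by $o(A\sigma_*M)$. Integrating the
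difference of their reciprocals shows that the ratio of the two truncated
densities is $1+o(AM^2)=1+o(k^{-1/2})$ uniformly. Their squared Hellinger
distance is therefore $o(1/k)$, which proves the claim.
\end{proof}

\subsection*{The maximiser}

If $\beta>0$, put $\xi_*=\xi$ and $\kappa=1$. If $\beta=0$, put
$\kappa=E_{1,k}/\sigma_*$ and replace the data by the exact sample of
Proposition~\ref{p:app}(ii). Divide the excesses by $\kappa\sigma_*$, and call
the resulting variable $x\in[0,R]$, where $R=E_{1,k}/(\kappa\sigma_*)$. We keep
the symbols $P,P_m,P_0$ under changes of variable. Set
$c=-(1+\gamma)\kappa\sigma_*/\sigma$ and $\tau=\gamma\kappa\sigma_*/\sigma$, so
that
\begin{equation}\label{eq:par}
1+\gamma=\frac c{c+\tau},\qquad\frac{\sigma_*}\sigma=-\frac{c+\tau}\kappa .
\end{equation}
The truncated GPD density becomes
\[
f_{c,\tau}(x)\propto e^{c\phi_\tau(x)},\qquad
\phi_\tau(x)=\int_0^x\frac{dz}{1+\tau z}.
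\]
This defines a law $P_{c,\tau}$ on $[0,R]$ for all $c\in\mathbb R$ and
$\tau>-1/R$. The law $P_0$ has density $f_0=f_{c_0,\tau_0}$, where
$(c_0,\tau_0)=\kappa(-1-\xi_*,\xi_*)$. The estimator maximises
$\ell(c,\tau)=P_m\log f_{c,\tau}$ over the first of the sets
\begin{align*}
\Theta&=\{c+\tau<0,\ |\log(1+\tau R)|\le s\},\\
\Theta^+&=\{(c+\tau)R\le1,\ |\log(1+\tau R)|\le s\}.
\end{align*}
For large $n$, $\Theta$ contains $(c_0,\tau_0)$. It also contains
$(0,-1/(2R))$, which gives the uniform law.

With probability tending to one we have $0<P_mx<R$. Then $\ell\to-\infty$ as
$|c|\to\infty$, uniformly over the compact range of $\tau$, so $\ell$ has a
maximiser over $\Theta^+$. Let $(\hat c,\hat\tau)$ correspond to the estimator
when it exists, and let it be a maximiser over $\Theta^+$ otherwise. Then
$\ell(\hat c,\hat\tau)\ge\sup_\Theta\ell$, and
\begin{equation}\label{eq:ex}
\text{the estimator exists if and only if }\hat c+\hat\tau<0 .
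\end{equation}

For later use we treat heavy truncation as part of a slightly wider
\emph{flat setting}. In it, $R=1$, the data are a sample from
$f_0=f_{c_0,\tau_0}$, $(c_0,\tau_0)\to(0,0)$, $\sqrt k|c_0|\to\infty$, and either
$c_0+\tau_0<0$ or $sc_0\to0$.

\begin{proposition}\label{p:loc}
Under the conditions of Proposition~\ref{p:app}(i),
$|\hat c-c_0|+|\hat\tau-\tau_0|=O_p(k^{-1/17})$. In the flat setting,
$\hat c/c_0\to_p1$ and $\hat\tau\to_p0$.
\end{proposition}

\begin{proof}
Let $f_\circ=f_0$ if $c_0+\tau_0<0$, and let $f_\circ$ be uniform otherwise. Let
$P_\circ$ be its law and $K$ the Kolmogorov distance between $P_m$ and
$P_\circ$. In the first case $K=O_p(k^{-1/2})$, by \eqref{eq:FF} when $\beta>0$.
In the second case $K=O_p(|c_0|)$. Write $\hat f=f_{\hat c,\hat\tau}$. We first
show that
\begin{equation}\label{eq:L1}
\|\hat f-f_\circ\|_1^2=O_p(sK).
\end{equation}
For this step rescale to $R=1$. Then $|\log f_\circ|\le C\log k$, and so
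$P_mx\ge e^{-s}$ with probability tending to one.

Under $\hat f$, the variable $\phi_{\hat\tau}(x)/\phi_{\hat\tau}(1)$ has density
$\Lambda e^{-\Lambda z}/(1-e^{-\Lambda})$ on $[0,1]$, where
$\Lambda=-(\hat c+\hat\tau)\phi_{\hat\tau}(1)\ge-e^s$. The derivative of this
variable with respect to $x$ lies in $[e^{-s},e^s]$. Hence
$\hat f\le e^s(1+|\Lambda|)$. If $\Lambda>0$, comparison with the uniform law
gives
\[
0\le\ell(\hat c,\hat\tau)\le s+\log(1+\Lambda)-\Lambda e^{-2s},
\]
so $\log(1+\Lambda)\le Cs$. In all cases $\log(\hat f/f_\circ)\le Cs$.

As in \citet{BM}, consider $\varphi=\log\{(\hat f+f_\circ)/(2f_\circ)\}$. It takes
values in $[-\log2,Cs]$. The derivative of $\log(\hat f/f_\circ)$ is an affine
function divided by a positive one. Thus $\varphi$ has at most two monotone
pieces, and its total variation is at most $Cs$. Concavity of the logarithm,
integration by parts and Pinsker's inequality give
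\[
0\le\tfrac12P_m\log(\hat f/f_\circ)\le P_m\varphi\le P_\circ\varphi+CsK
\le-\tfrac18\|\hat f-f_\circ\|_1^2+CsK .
\]
This proves \eqref{eq:L1}.

Return to the original scale. We use an elementary fact. Suppose that $g$ is
monotone, $g_\circ$ is Lipschitz, and the integral of $g-g_\circ$ over every
subinterval has modulus at most $\varepsilon$. Then
$|g-g_\circ|\le C\sqrt\varepsilon$ at distance at least $\sqrt\varepsilon$ from
the ends. Indeed, $g(x)$ lies between its averages over the two adjacent
intervals of length $\sqrt\varepsilon$.

Take a fixed interval on which $\log f_\circ$ and its first two derivatives are
bounded. Apply the fact to $\hat f$ and then to $(\log\hat f)'$, both of which
are monotone. On a smaller fixed interval this gives
\[
\sup_x\Bigl|\frac{\hat c}{1+\hat\tau x}-(\log f_\circ)'(x)\Bigr|=O_p((sK)^{1/8}).
\]
If $\beta>0$, then $c_0=-1-\xi\ne0$. Taking reciprocals, the affine functions
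$(1+\hat\tau x)/\hat c$ and $(1+\tau_0x)/c_0$ differ by $O_p(k^{-1/17})$ on that
interval. This proves the first claim.

In the flat setting we obtain $\hat c/(1+\hat\tau/2)\to_p0$. Since
$-1<\hat\tau\le1-\hat c$, it follows that $\hat c\to_p0$, and that
$\hat\tau\in[-1,2]$ with probability tending to one. In the rest of this proof,
variances refer to the uniform law. For $\tau\in[-1,2]$ we have
$0\le\phi_\tau\le-\log(1-x)$ and
\[
|(P_m-P_0)\phi_\tau|\le\int_0^1\frac{|F_m-F_0|}{1-x}\,dx=O_p(k^{-1/2})=o_p(c_0).
\]
Also $f_0=1+c_0(x-\frac12+o(1))$ uniformly, and for $|c|\le1/2$
\[
\log\int_0^1e^{c\phi_\tau}dx
=c\int_0^1\phi_\tau\,dx+\tfrac12c^2\Var\phi_\tau+O(|c|^3).
\]
Consequently, as $c\to0$ and uniformly in $\tau\in[-1,2]$,
\[
\frac{2\ell(c,\tau)}{c_0^2}=\Var x-\Var\Bigl(\frac c{c_0}\phi_\tau-x\Bigr)
+o_p\Bigl(1+\frac{c^2}{c_0^2}\Bigr).
\]
Comparison with $(c_0,-2|c_0|)\in\Theta$ yields
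$\Var((\hat c/c_0)\phi_{\hat\tau}-x)=o_p(1+\hat c^2/c_0^2)$. The map
$\tau\mapsto\phi_\tau$ is continuous from $[-1,2]$ to $L^2$, and
$\Var\phi_\tau>0$. Hence $\hat c/c_0=O_p(1)$. Since $\phi_\tau$ is affine only
for $\tau=0$, compactness gives the second claim.
\end{proof}

Let $\psi_\tau=(\phi_\tau,\partial_\tau\phi_\tau)^\top$. In case (a) of
Theorem~\ref{th:main}, substituting $x=h_\xi(w)$ gives
$\psi_{\tau_0}=(w,-H(w))^\top$. In the flat setting,
$\psi_{\tau_0}\to(x,-x^2/2)^\top$ uniformly. In both situations
$P_0|\psi_{\tau_0}|^2$ is bounded, and the covariance matrix of $\psi_{\tau_0}$
under $P_0$ tends to an invertible matrix $\Gamma$. In the flat setting
\begin{equation}\label{eq:Gam}
\Gamma=\begin{pmatrix}1/12&-1/24\\-1/24&1/45\end{pmatrix},\qquad
\Gamma^{-1}=\begin{pmatrix}192&360\\360&720\end{pmatrix}.
\end{equation}

\begin{proposition}\label{p:lin}
In case (a) or in the flat setting, suppose that
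\begin{equation}\label{eq:R}
\Bigl(|\hat c-c_0|+\frac{|\hat\tau-\tau_0|R}{1+\tau_0R}\Bigr)
\bigl(1+\phi_{\tau_0}(R)\bigr)\to_p0 .
\end{equation}
Then $(\hat c,\hat\tau)$ is a stationary point of $\ell$ with probability tending
to one, and
\begin{equation}\label{eq:lin}
\begin{pmatrix}\hat c-c_0\\c_0(\hat\tau-\tau_0)\end{pmatrix}
=\Gamma^{-1}(P_m-P_0)\psi_{\tau_0}+o_p(k^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Let $(c,\tau)$ range over the rectangle with opposite corners $(c_0,\tau_0)$ and
$(\hat c,\hat\tau)$. By \eqref{eq:R}, $(1+\tau x)/(1+\tau_0x)$ and
$f_{c,\tau}/f_0$ are $1+o_p(1)$, uniformly over this rectangle and over
$x\in[0,R]$. The components of $\psi_\tau'$ are $(1+\tau x)^{-1}$ and
$-x(1+\tau x)^{-2}$. They have constant sign, and $\psi_\tau(0)=0$. Hence,
componentwise and uniformly,
\begin{equation}\label{eq:ratio}
\psi_\tau'=(1+o_p(1))\psi_{\tau_0}',\qquad\psi_\tau=(1+o_p(1))\psi_{\tau_0}.
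\end{equation}
With probability tending to one, $|\log(1+\hat\tau R)|\le C\log k<s$,
$(\hat c+\hat\tau)R<1$ and $\hat c\ne0$. The maximiser is then stationary.
Dividing the equation $\partial_\tau\ell=0$ by $\hat c$, the two likelihood
equations read
\[
(P_{\hat c,\hat\tau}-P_0)\psi_{\hat\tau}=(P_m-P_0)\psi_{\hat\tau}.
\]
Move first $\tau$ and then $c$. The left side becomes
\[
c_0\int_{\tau_0}^{\hat\tau}\Cov_{P_{c_0,\tau}}(\psi_{\hat\tau},\partial_\tau\phi_\tau)\,d\tau
+\int_{c_0}^{\hat c}\Cov_{P_{c,\hat\tau}}(\psi_{\hat\tau},\phi_{\hat\tau})\,dc ,
\]
which equals $(\Gamma+o_p(1))(\hat c-c_0,\,c_0(\hat\tau-\tau_0))^\top$. By
\eqref{eq:ratio} and integration by parts, the right side equals
\[
(P_m-P_0)\psi_{\tau_0}+o_p(1)\int|F_m-F_0|\,|d\psi_{\tau_0}|.
\]
The first term and the integral are $O_p(k^{-1/2})$. In case (a) this is
Proposition~\ref{p:app}(i), and in the flat setting $\psi_{\tau_0}'$ is bounded.
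This proves \eqref{eq:lin}.
\end{proof}

When $\beta=\infty$ and $\xi<0$, the data come close to the endpoint of $Y$, and
Proposition~\ref{p:loc} does not imply \eqref{eq:R}. The next result handles
this case.

\begin{proposition}\label{p:neg}
Under the conditions of Theorem~\ref{th:main}, let $\beta=\infty$ and $\xi<0$.
Then $|\hat c-c_0|+|\hat\tau-\tau_0|=O_p(k^{-1/2})$. If $\xi\le-1/2$, then
\begin{equation}\label{eq:irr}
\hat\tau-\tau_0=o_p(k^{-1/2}),\qquad\hat\xi_k-\xi=\xi(P_m-P_0)w+o_p(k^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Put $y=1+\xi x=e^{\xi w}\in[y_0,1]$, where $y_0=e^{\xi M_*}\to0$. Use the
parameters $\alpha=1+c/\tau=-1/\gamma$ and $d=\xi/\tau-1$. Then
$1+\tau x=(y+d)/(1+d)$, and the model density of $y$ is proportional to
$(y+d)^{\alpha-1}$. The law $P_0$ has $d=0$ and $\alpha=\alpha_0=-1/\xi\ne1$.

By Proposition~\ref{p:loc}, $\hat\alpha\to_p\alpha_0$, and with probability
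tending to one $\hat d$ lies in the compact interval
\[
\{d:|d|\le k^{-1/18},\ (y_0+d)/(1+d)\ge e^{-s}\}.
\]
All bounds below are uniform on this interval. Define
\[
q_d(y)=\log(1+d/y),\qquad\nu_d=(P_0q_d^2)^{1/2},\qquad z_d=2\max(y_0,|d|)\to0.
\]

\emph{Step 1: moments.} For $i=1,2,3$,
\begin{equation}\label{eq:mom}
P_0|q_d|^i\asymp|d|^i\int_{z_d}^1y^{\alpha_0-1-i}\,dy .
\end{equation}
Indeed, $|q_d|\asymp|d|/y$ on $[z_d,1]$. The contribution of $[y_0,z_d]$ is
$O(|d|^iz_d^{\alpha_0-i})$, the order of the contribution of $[z_d,2z_d]$. For
$|d|\le y_0/2$ this follows from $|q_d|\le2|d|/y_0$. Otherwise substitute
$y=|d|z$ and use the integrability of the logarithmic singularity.

From \eqref{eq:mom} we read off
\begin{equation}\label{eq:cons}
\nu_d\to0,\quad P_0|q_d|^3\le C\nu_d^2,\quad|d|\le CP_0|q_d|,\quad
|d|z_d^{\alpha_0/2-1}\le C\nu_d .
\end{equation}
If $\alpha_0>2$, the same splitting shows that $q_d/d-1/y\to0$ in $L^2(P_0)$.
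If $\alpha_0\le2$, then $\int_{z_d}^1y^{\alpha_0-3}dy\to\infty$, while for fixed
$\varepsilon>0$ the Cauchy--Schwarz inequality gives
\[
\int_{z_d}^1y^{\alpha_0-2}dy\le\int_\varepsilon^1y^{\alpha_0-2}dy
+C\varepsilon^{\alpha_0/2}\Bigl(\int_{z_d}^1y^{\alpha_0-3}dy\Bigr)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:small}
P_0|q_d|=o(\nu_d)\qquad\text{if }\alpha_0\le2.
\end{equation}
In the first case $1$, $\log y$ and $1/y$ are linearly independent. In the
second, $q_d/\nu_d$ is asymptotically orthogonal to $1$ and $\log y$, because
$\log y$ is uniformly square integrable. So in both cases
\begin{equation}\label{eq:var}
\Var_{P_0}(z\log y+z'q_d)\asymp z^2+z'^2\nu_d^2,\qquad z,z'\in\mathbb R.
\end{equation}

\emph{Step 2: passing from $P_0$ to $P$.} The function $|q_d|$ is non-decreasing
in $w$. By \eqref{eq:FF} and two integrations by parts, for $i=1,2$,
\[
\bigl|(P-P_0)|q_d|^i\bigr|\le Ck^{-1/2}
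\bigl\{P_0(|q_d|^ie^{w/4})+e^{-3M_*/4}|q_d(y_0)|^i\bigr\}.
\]
The interval $[y_0,2y_0]$ has $P_0$-mass $\asymp e^{-M_*}$. If $d\ge-y_0/2$, then
$|q_d(y_0)|\le C|q_d(2y_0)|$, so $e^{-M_*}q_d(y_0)^2\le C\nu_d^2$. If
$d<-y_0/2$, then $|q_d(y_0)|\le s$ and $e^{-M_*}\le C\nu_d^2$. Now
$k^{-1/2}e^{M_*/4}s^2\to0$, $P_0e^{w/2}\le C$, and $q_d$ has constant sign. We
conclude that
\begin{equation}\label{eq:pert}
Pq_d^2\le C\nu_d^2,\qquad|(P-P_0)q_d|\le Ck^{-1/2}\nu_d+o(\nu_d^2).
\end{equation}

\emph{Step 3: the rate.} The functions $q_d$ increase with $d$. For $z>0$ the set
$\{d:\nu_d\le z\}$ is an interval $[d_-,d_+]$, and $|q_{d_-}|+|q_{d_+}|$ is an
envelope on it. By (F2) and \eqref{eq:pert},
$\mathbb E\sup_{\nu_d\le z}|(P_m-P)q_d|\le Czk^{-1/2}$. Summing over the dyadic
shells given by $z=2^ik^{-1/2}$, $i\ge0$, we get
\begin{equation}\label{eq:peel}
\sup_d\frac{|(P_m-P)q_d|}{(\nu_d+k^{-1/2})^{3/2}}=O_p(k^{-1/4}).
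\end{equation}
Let $g=(\hat\alpha-\alpha_0)\log y+(\hat\alpha-1)q_{\hat d}$, $\bar g=g-P_0g$ and
$\epsilon=|\hat\alpha-\alpha_0|+\nu_{\hat d}\to_p0$. Since $\hat f\propto f_0e^g$,
the inequality $\ell(\hat c,\hat\tau)\ge\ell(c_0,\tau_0)$ says that
\[
\log P_0e^{\bar g}\le(P_m-P_0)g .
\]
As $\alpha_0\ne1$, \eqref{eq:var} gives $P_0\bar g^2\asymp\epsilon^2$, and
\eqref{eq:cons} gives $P_0|\bar g|^3\le C\epsilon^2$. By
$e^z-1-z\ge z^2/(2+|z|)$ and the Cauchy--Schwarz inequality,
\[
P_0e^{\bar g}-1\ge\frac{(P_0\bar g^2)^2}{P_0(2\bar g^2+|\bar g|^3)}\ge\epsilon^2/C.
\]
Bounding $(P_m-P_0)g$ by \eqref{eq:clt}, \eqref{eq:pert} and \eqref{eq:peel}, we
find
\[
\epsilon^2/C\le O_p(k^{-1/2})\epsilon+o_p(\epsilon^2)
+O_p(k^{-1/4})(\epsilon+k^{-1/2})^{3/2}.
\]
Hence $\epsilon=O_p(k^{-1/2})$. Since $|\hat d|\le C\nu_{\hat d}$, the first claim
follows.

\emph{Step 4: the case $\xi\le-1/2$.} Here $\alpha_0\le2$. By \eqref{eq:cons},
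\eqref{eq:small}, \eqref{eq:pert} and \eqref{eq:peel}, both $\hat d$ and
$P_mq_{\hat d}$ are $o_p(k^{-1/2})$. This gives the first part of
\eqref{eq:irr}.

Since $\hat c+\hat\tau\to_p-1$, the equation $\partial_c\ell=0$ holds at the
maximiser with probability tending to one. With
$\hat y_0=(y_0+\hat d)/(1+\hat d)$, it reads
\[
-P_m\log y-P_mq_{\hat d}+\log(1+\hat d)=\mu(\hat\alpha,\hat y_0),\qquad
\mu(\alpha,z)=\frac1\alpha+\frac{z^\alpha\log z}{1-z^\alpha}.
\]
For $\alpha$ near $\alpha_0$ and small $z$ we have
$|\partial_z\mu|\le Cz^{3\alpha_0/4-1}$. Also $|\hat y_0-y_0|\le2|\hat d|$ and
$\max(y_0,\hat y_0)\asymp z_{\hat d}$. Using \eqref{eq:cons},
\[
|\mu(\hat\alpha,\hat y_0)-\mu(\hat\alpha,y_0)|
\le C|\hat d|z_{\hat d}^{3\alpha_0/4-1}
\le C\nu_{\hat d}\,z_{\hat d}^{\alpha_0/4}=o_p(k^{-1/2}).
\]
As $-P_0\log y=\mu(\alpha_0,y_0)$, it follows that
\[
\mu(\hat\alpha,y_0)-\mu(\alpha_0,y_0)=-\xi(P_m-P_0)w+o_p(k^{-1/2}).
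\]
Finally, $\partial_\alpha\mu\to-\alpha_0^{-2}$ as $(\alpha,z)\to(\alpha_0,0)$, and
$\hat\xi_k=-1/\hat\alpha$. The left side is thus $-(1+o_p(1))(\hat\xi_k-\xi)$.
\end{proof}

\subsection*{Proofs of the results of Section 3}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\beta>0$, then $\hat c+\hat\tau\to_p-1$, and existence follows from
\eqref{eq:ex}.

(a) We have $\phi_{\tau_0}(R)=M_*\le\log k+C$ and
$R/(1+\tau_0R)=h_{-\xi}(M_*)$. If $\beta<\infty$ or $\xi\ge0$, the latter is
$O(\log k)$, and \eqref{eq:R} follows from Proposition~\ref{p:loc}. If
$\beta=\infty$ and $-1/2<\xi<0$, it is $O(k^{|\xi|})$, and \eqref{eq:R} follows
from Proposition~\ref{p:neg}. So \eqref{eq:lin} holds. The Jacobian of
$(\gamma,\sigma/\sigma_*)\mapsto(c,c_0\tau)$ at $(\xi,1)$ is
\[
J=\begin{pmatrix}-1&1+\xi\\-(1+\xi)&\xi(1+\xi)\end{pmatrix},
\]
with $\det J=1+\xi\ne0$ and $J^\top\psi_{\tau_0}=S$. Therefore
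\begin{equation}\label{eq:reg}
(\hat\xi_k-\xi,\ \hat\sigma_k/\sigma_*-1)^\top=\Sigma(P_m-P_0)S+o_p(k^{-1/2}).
\end{equation}
Now apply \eqref{eq:clt}. Since
$\delta_*-\delta_*'=\delta-\delta'+\theta(S_2-1)$, where $S_2$ is the second
component of $S$, the limit has mean $\lambda b+\lambda(0,\theta)^\top$.
Replacing $\sigma_*$ by $a(e^u)$ removes the second term.

(b) By \eqref{eq:irr},
$\hat\sigma_k/\sigma_*-1=\hat\xi_k/\hat\tau-1=(P_m-P_0)w+o_p(k^{-1/2})$. By
\eqref{eq:clt}, $\sqrt k(P_m-P_0)w$ is asymptotically normal with variance $1$
and mean $\lambda\int_0^\infty e^{-w}\delta_*(w)\,dw=\lambda\theta/(1-\rho)$.
Together with $\sigma_*/a(e^u)=1-\theta A+o(A)$ this gives $\Sigma$ and $b$.

(c) Suppose at first only that $\liminf r_n>0$. Since $\kappa\sim\beta_n$, we are
in the flat setting, and Propositions~\ref{p:loc} and~\ref{p:lin} give
\eqref{eq:lin}. In particular $(\hat c-c_0)/\kappa=o_p(1/r_n)$. Put
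$Z_n=-(\hat c+\hat\tau)/\kappa$ and $\zeta(x)=(x^2-x)/2$. By \eqref{eq:Gam},
\begin{equation}\label{eq:Z}
\begin{split}
(1+\xi)r_n(1-Z_n)&=-\sqrt k\,c_0(\hat\tau-\tau_0)+o_p(1)\\
&=720\sqrt k(P_m-P_0)\zeta+o_p(1)\to_dN(0,720).
\end{split}
\end{equation}
By \eqref{eq:ex} the estimator exists exactly when $Z_n>0$. On that event
\eqref{eq:par} gives
\begin{equation}\label{eq:ZZ}
\frac{\sigma_*}{\hat\sigma_k}=Z_n,\qquad
\frac{1+\xi_*}{1+\hat\xi_k}=\frac{c_0}{\hat c}Z_n=(1+o_p(1/r_n))Z_n .
\end{equation}
If $r_n\to\infty$, then $Z_n\to_p1$, and
\[
(\hat\xi_k-\xi_*,\ \hat\sigma_k/\sigma_*-1)=(1+\xi,\,1)(1-Z_n)+o_p(1/r_n).
\]
This gives $\Sigma$. The expansions of $\xi_*$ and $\sigma_*$ in
Proposition~\ref{p:app}(ii) give $b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Passing to subsequences, assume $\beta_n\to\beta$. Then Theorem~\ref{th:main}
applies with $\lambda=0$. We have
$\hat L_k=-(\hat c+\hat\tau)\phi_{\hat\tau}(R)$. For $0<\beta<\infty$ this tends
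to $L$ in probability, and $v$ is continuous with $v(\xi,L)=\Sigma_{11}$.

For $\beta=0$ we have $\hat L_k/\beta_n\to_p1$. As $l\to0$,
$H_\gamma(lx)/l^2\to x^2/2$ and $H_\gamma'(lx)/l\to x$, uniformly for
$x\in[0,1]$ and bounded $\gamma$. Hence $l^4v(\gamma,l)\to720$ by
\eqref{eq:Gam}.

For $\beta=\infty$, replacing $R$ by $h_\xi(w)$ with $w$ fixed and arbitrarily
large shows that $\hat L_k\to_p\infty$. Let $(\gamma,l)\to(\xi,\infty)$. If
$\xi>-1/2$, then $v(\gamma,l)\to\Sigma_{11}$ by dominated convergence. If
$\xi\le-1/2$, the norm of $e^{-\gamma w}$ in $L^2(\mathcal E_l)$ tends to
infinity. Divided by its norm, this function tends to zero locally uniformly, so
it is asymptotically orthogonal to $1$ and $w$. Then \eqref{eq:v} gives
$v(\gamma,l)\to\xi^2=\Sigma_{11}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Use the coordinates $(c,\tau)$ for the positive observations, with
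$\sigma_*=1$. Take $\kappa=1$ if $\beta>0$ and $\kappa=T_n\sim\beta_n$ if
$\beta=0$.

(a) For $\beta>0$, set
\[
\sigma_n(\vartheta)=1+\frac{\vartheta\,\Sigma_{12}}{\sqrt k\,\Sigma_{11}},\qquad
\zeta=S_1+\frac{\Sigma_{12}}{\Sigma_{11}}S_2 .
\]
In case (b) of Theorem~\ref{th:main} this means $\tau=\tau_0$ and $\zeta=w/\xi$.
In both cases $\Var_L\zeta=1/\Sigma_{11}$. Let
$R=\min\{T_n,h_\xi(\log(k\log k))\}$. With this $R$, the alternative $(c,\tau)$
satisfies \eqref{eq:R}. Its cumulative hazard $-(c+\tau)\phi_\tau(R)$ is
therefore $\phi_{\tau_0}(R)+o(1)$. So truncating at $R$ instead of $T_n$ changes
the law of the sample by $O(1/\log k)$ in total variation, under either
parameter, and we make this change.

For $\beta=0$, set $\zeta=(x^2-x)/2$ and define $\sigma_n(\vartheta)$ by
\[
\frac{1+\gamma_n(\vartheta)}{\sigma_n(\vartheta)}=1+\xi+\frac\vartheta{2\sqrt k\,T_n}.
\]
Then $c-c_0=-\vartheta/(2\sqrt k)$. From $\tau=-c\gamma/(1+\gamma)$ we get
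$c_0(\tau-\tau_0)=-(\vartheta+o(1))/\sqrt k$. Again \eqref{eq:R} holds, and the
variance of $\zeta$ tends to $1/720=1/\Sigma_{11}$.

In all cases, the argument for \eqref{eq:ratio} shows that
$f_{c,\tau}/f_0\to1$ uniformly and
\begin{equation}\label{eq:dqm}
\sqrt k(f_{c,\tau}/f_0-1)-\vartheta(\zeta-P_0\zeta)\to0\quad\text{in }L^2(P_0).
\end{equation}
An observation is positive with probability $k_+/n\sim k/n$, and its likelihood
ratio is $1$ otherwise. A second-order expansion of the logarithm and
Lindeberg's theorem now give the hypothesis of (F3) with $V=\Sigma_{11}$. This
proves the lower bound. It also shows that the alternatives are contiguous to
$\mathbb P_n^{\xi,1}$.

It remains to prove equality for $\hat\xi_k$. Under $\mathbb P_n^{\xi,1}$ the
positive observations are, up to an affine map, the exceedances in a truncated
sample from a fixed GPD. The proof of Theorem~\ref{th:main} thus applies with
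$A\equiv0$. By contiguity, the conditioning variables $(N_n,B_n)$ remain tight
under the alternatives.

Given these variables, $X_{n-k,n}=o(\min(1,T_n))$, and \eqref{eq:dqm} also holds
for the laws of the intermediate observations. For $\beta=0$ this is because
\eqref{eq:dqm} holds uniformly in $x$. For $\beta>0$, the ratio of the two GPD
scales at the threshold is $\sigma_n(\vartheta)+o(k^{-1/2})$, and it is exactly
$\sigma_n(\vartheta)$ in case (b). The conditional log-likelihood ratio is
therefore
\[
\vartheta\sqrt k(P_m-P_0)\zeta-\vartheta^2/(2\Sigma_{11})+o_p(1).
\]
By \eqref{eq:irr} and \eqref{eq:reg}--\eqref{eq:ZZ},
$r_n(\hat\xi_k-\xi)=\Sigma_{11}\sqrt k(P_m-P_0)\zeta+o_p(1)$. Le Cam's third
lemma gives $r_n(\hat\xi_k-\gamma_n(\vartheta))\to_dN(0,\Sigma_{11})$ under
every $\vartheta$, as required.

(b) The two truncated densities on $[0,1]$ have the same $c=O(\beta_n)$, and both
have $\tau=O(\beta_n)$. Their ratio is $1+O(\beta_n^2)$ uniformly. The second
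moment of either likelihood ratio of the samples is thus at most
$(1+Ck\beta_n^4/n)^n=O(1)$. This implies mutual contiguity. An estimator that
tends to $\xi$ under the first sequence then does so under the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:edge}]
(a) Here $r_nA\to0$, and \eqref{eq:Z} and \eqref{eq:ZZ} were derived assuming
only $\liminf r_n>0$. They give $Z_n\to_dZ$ and both assertions.

(b) Given the threshold and the maximum, the ratios $E_{j,k}/E_{1,k}$, $j\ge2$,
form an ordered uniform sample. Suppose that the probability $\varepsilon_n$ of
non-existence tends to zero along a subsequence. Choose $j_n\to\infty$ with
$j_n\le k^{1/4}$ and $\varepsilon_ne^{j_n^2}\to0$. Put $c_0=j_n/\sqrt k$ and
$\tau_0=j_n^{-1/2}$.

For large $n$ we have $\int_0^1f_0^2\le1+c_0^2$. By the Cauchy--Schwarz
inequality, the probability of non-existence for a sample from $f_0$ is at most
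$(\varepsilon_ne^{j_n^2})^{1/2}\to0$. On the other hand, $f_0$ belongs to the
flat setting, because $sc_0\to0$. Propositions~\ref{p:loc} and~\ref{p:lin} give
$\hat c/c_0\to_p1$ and $\hat\tau=j_n^{-1/2}+O_p(1/j_n)$. So $\hat c+\hat\tau>0$
with probability tending to one, which contradicts \eqref{eq:ex}.
\end{proof}

\end{document}
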